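# Recursive Decomposition without a Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

The RDIS algorithm of Friesen and Domingos minimizes a nonconvex function by assigning a few variables and recursing on the independent pieces that remain. Their main theorem bounds its running time by $O(\frac nd\,\xi^{\log_k(n/d)})$, where $n$ is the number of variables, each call tries $\xi$ values for $d$ of them, and each value leaves $k$ equal pieces. We prove this bound by following a single variable or term through the execution, with no recurrence to set up or solve. The proof also allows unequal pieces and unevenly distributed terms, and it carries over to expected running time under random restarts.

## 1 Introduction

Many hard search problems fall apart once a few well-chosen variables are fixed. Constraint solvers, probabilistic inference algorithms and model counters have long taken advantage of this [Freuder and Quinn, 1985; Darwiche, 2001; Bacchus et al., 2009]. Friesen and Domingos [2015] brought the idea to continuous optimization with RDIS. Their main theorem (their Proposition 1) bounds its running time, and their exponential speedups over grid search and restarted descent are corollaries.

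Their proof, the only one of this theorem that we know, writes a recurrence for the time, simplifies it, solves it in closed form, and compares the two parts of the solution. Discrete analogues are proved by counting along a decomposition tree fixed in advance [Darwiche, 2001; Dechter and Mateescu, 2007]. RDIS has no such tree, because its components depend on the values it tries.

We observe that neither a recurrence nor a fixed tree is needed. However the function splits, a given variable goes to at most one piece. For example, suppose that every call tries ten values and every value leaves a thousand components. Each call then makes ten thousand recursive calls, but any one variable enters at most ten of them. If work is charged to variables and terms, the components never have to be counted.

The device itself is standard. Charging work to individual elements is familiar from the analysis of weighted union [Cormen et al., 2009]. Rohwedder [2026] analyzes an algorithm for submodular orienteering with the same two steps that we use: bound the depth, then count the calls containing a fixed element. Our contribution is to show that these steps are all the RDIS theorem requires.

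We first describe the algorithm, then state the theorem and its consequences, and finally check that our cost model is that of the original analysis. The main proof is the first paragraph of Appendix A.1.

## 2 Recursive Decomposition

This section fixes notation and recalls RDIS. The objective $f(\mathbf x)$ is a sum of $m$ continuous terms over $n$ variables. We write $f|_{\rho_C}$ for the result of assigning the value $\rho_C$ to a block of variables $\mathbf x_C$.

### 2.1 Local structure

Given a tolerance $\epsilon\ge0$, *simplification* replaces a term of $f|_{\rho_C}$ by a constant when its upper and lower bounds are within $2\epsilon$. Join each surviving term to the unassigned variables that it contains. The connected components of this graph are the *components* of the simplified function. They may change with $\rho_C$. For the running time, all that matters is that two components of the same function share no variable and no term.

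### 2.2 The RDIS Algorithm

A *call* receives some variables and terms, which we refer to together as its *items*. It selects a block $\mathbf x_C$ of its variables. It then performs the following *iteration* one or more times, until a stopping rule applies.

1. Obtain a value $\rho_C$ from a subspace optimizer, such as grid search or descent with restarts.
2. Assign it, simplify, and find the components.
3. Make one recursive call on each component.
4. Combine $\rho_C$ with the returned assignments, and keep the result if it is the best so far.

The call returns the best assignment found. A call that selects all of its variables makes no recursive calls. The initial call has depth $0$, and an iteration has the depth and the items of its call.

## 3 Analysis

We now state the results, whose proofs are in Appendix A. As in the original analysis, local work is linear: *an iteration with $N$ items takes time at most $cN$, excluding its recursive calls* (see Section 4).

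**Proposition 1 (main theorem).** *Suppose that every call selects $d$ variables and performs at most $\xi$ iterations, and that every recursive call receives at most a $1/k$ fraction of its caller's variables, where $k>1$. Let $h=\lfloor\log_k(n/d)\rfloor$. Then the running time of RDIS satisfies*

$$T\le c\,(n+m)\,(\xi+\xi^2+\dots+\xi^{h+1}).\tag{1}$$

*In particular, if $m=O(n)$ and $\xi\ge2$, then*

$$T=O\!\left(\frac nd\,\xi^{\log_k(n/d)}\right),\tag{2}$$

*with implied constant $2(1+m/n)B$, where $B=cd\xi$.*

This contains the theorem of Friesen and Domingos, for every $\epsilon\ge0$. They assume that a call with $n'$ variables leaves $k$ equal components, each of which then has $(n'-d)/k\le n'/k$ variables. Their proof also assumes $m=O(n)$. It uses this in every subproblem, whereas we need it only for the input.

Two conventions in (2) are implicit in the original. First, the cost of a $d$-variable problem, represented here by $B$, is treated as a constant. Second, $\xi=1$ is excluded. Appendix A.1 shows that both conventions are necessary. Bound (1) needs neither.

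Next we specialize the subspace optimizer. Grid search with $s\ge2$ points per coordinate examines $s^n$ points when used alone. Inside RDIS it gives $\xi=s^d$, and substitution yields the following.

**Proposition 2.** *With grid search, $m=O(n)$, and decomposition as in Proposition 1, RDIS takes time $O(\frac nd\,s^{d\log_k(n/d)})$.*

Now consider descent with random restarts. Call a value $\rho_C$ *optimal* if it extends to a global minimizer of the call's function. We use the idealized model of the original analysis. Each restart lasts at most $\tau$ iterations and, whatever happened earlier, reaches an optimal value with probability $p^d$, where $0<p<1$. A call stops after its first success. Applied to all $n$ variables at once, this method needs $p^{-n}$ restarts on average.

**Proposition 3.** *Bound (1) holds for $\mathbb E[T]$ if $\xi$ bounds only the expected number of iterations of each call, conditional on the history before that call. In particular, with random restarts and $m=O(n)$,*

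$$\mathbb E[T]=O\!\left(\frac nd\,(\tau p^{-d})^{\log_k(n/d)}\right).$$

The original analysis obtains this bound by putting the mean of $\xi$ into (2). Since (2) is nonlinear in $\xi$, that step needs a justification, which our count supplies.

Friesen and Domingos also state a separate convergence result, in terms of the volume of a basin in the full space. Their complexity theorem does not depend on it, and we do not reprove it. The following statement has a different hypothesis and shows that the executions timed above do solve the problem when $\epsilon=0$.

**Proposition 4.** *Let $\epsilon=0$, let the domain be a compact box or a finite product grid, and let every call select $d$ variables. Suppose that each call, conditional on the history before it, fails to try an optimal value with probability at most $\eta$. Then RDIS returns a global minimizer over the domain with probability at least $1-\eta n/d$.*

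In the settings of Propositions 2 and 3 we have $\eta=0$. If each call instead makes a fixed number $t$ of restarts, we may take $\eta=(1-p^d)^t$.

## 4 RDIS Subroutines

In this section we check that the subroutine costs assumed by Friesen and Domingos are linear in our sense. They make the same reduction when they simplify their recurrence. Consider a call with $n'\ge d$ variables and $m'$ terms, and put $N=n'+m'$.

**Variable Selection.** This costs $O(n')$ once per call. We add it to the first iteration.

**Value Selection.** This costs a function $g(d)$ of the block size, and $g(d)\le(g(d)/d)N$.

**Simplification and Decomposition.** These cost $O(N+d\ln^2n')$, including bookkeeping. Since $\ln^2u\le u$ for $u\ge1$,

$$d\ln^2n'\le2d\ln^2d+2d\ln^2(n'/d)\le2(1+\ln^2d)N.$$

We may therefore take $c=O(1+g(d)/d+\ln^2d)$. Then $B=O(\xi\,(d+g(d)+d\ln^2d))$, which is the cost that the original model assigns to its base case $n'=d$.

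## 5 Conclusion

The RDIS bound follows from two facts: components are disjoint, and they shrink by a constant factor. Their number, their relative sizes, and their dependence on the assigned values play no part. A natural next step is to analyze executions in which only some iterations decompose the function, so that different variables reach very different depths.

## References

- F. Bacchus, S. Dalmao, and T. Pitassi. Solving #SAT and Bayesian inference with backtracking search. *Journal of Artificial Intelligence Research*, 34:391–442, 2009.
- T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.
- A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126:5–41, 2001.
- R. Dechter and R. Mateescu. AND/OR search spaces for graphical models. *Artificial Intelligence*, 171:73–106, 2007.
- E. C. Freuder and M. J. Quinn. Taking advantage of stable sets of variables in constraint satisfaction problems. In *IJCAI*, 1985.
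- A. L. Friesen and P. Domingos. Recursive decomposition for nonconvex optimization. In *IJCAI*, 2015. arXiv:1611.02755.
- L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.
- A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15:283–296, 1944.

## Appendix A: Analysis Details

### A.1 Complexity

**Proof of Proposition 1.** Pay for each iteration by charging $c$ to each of its items, and fix one of the $n+m$ items. An iteration passes this item to at most one recursive call, and a call performs at most $\xi$ iterations. So the item is charged at most $\xi^{j+1}$ times at depth $j$. A call at depth $j$ has at least $d$ and at most $n/k^j$ variables, so $j\le h$. This proves (1). For $\xi\ge2$, the sum in (1) is at most $2\xi^{h+1}\le2\xi\cdot\xi^{\log_k(n/d)}$, which gives (2). ∎

If terminal calls are also allowed to have fewer than $d$ variables, apply the depth bound to their callers. This replaces $h$ by $h+1$, which changes only the constant in (2).

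**Proof of Proposition 3.** Only the count of charges changes. Fix an item, and let $M_j$ and $I_j$ be the numbers of calls and iterations at depth $j$ that contain it. As before, $M_0=1$ and $M_{j+1}\le I_j$.

We argue as in Wald's identity [Wald, 1944]. Let $X_i$ be the number of iterations of the $i$th such call at depth $j$, or $0$ if that call is never made. Conditioning on the history at the start of that call gives $\mathbb E[X_i]\le\xi\Pr(M_j\ge i)$. Summing over $i$ gives $\mathbb E[I_j]\le\xi\,\mathbb E[M_j]$. Hence $\mathbb E[I_j]\le\xi^{j+1}$, and (1) holds in expectation.

Under random restarts, the number of restarts in a call is geometric with mean $p^{-d}$. We may thus take $\xi=\tau p^{-d}>1$ and bound the sum in (1) by $\frac{\xi^2}{\xi-1}\,\xi^h$. ∎

**Necessity of the conventions.** When $n=d$, the expression inside the $O(\cdot)$ in (2) equals $1$. The implied constant must therefore cover the cost of a $d$-variable problem.

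For $\xi=1$, take a complete $k$-ary tree of height $H$ with $d$ variables at each node, so that $k^H\le n/d<2k^H$. Give each node one term, the square of the sum of the variables at that node and at its parent, if any. Let $\epsilon=0$, and let each call select the variables at the root of its subtree. Every nonterminal call then leaves $k$ equal components. Simplification inspects each of the $k^H$ leaf terms at each of the $H+1$ depths. The time is thus $\Omega(\frac nd\log_k\frac nd)$, which agrees with (1) and is not $O(n/d)$.

### A.2 Convergence

**Proof of Proposition 4.** We show by induction on $n'$ that a call with $n'$ variables fails to return a minimizer with probability at most $\eta n'/d$, conditional on the history before it.

The call tries no optimal value with probability at most $\eta$. Otherwise, consider the first iteration that tries one. Its recursive calls have $n'-d$ variables in total, and there are no such calls if $n'=d$. By induction and a union bound, the probability that any of them fails is at most $\eta(n'-d)/d$.

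If none fails, this iteration produces a global minimizer, because simplification is exact and the components have disjoint variables. The call keeps its best result, so it returns a global minimizer. The total failure probability is therefore at most $\eta+\eta(n'-d)/d=\eta n'/d$. ∎
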